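# Small Convex Pareto Sets without Relaxing the Error: Maximization versus Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small an $\epsilon$-convex Pareto set can be computed, for a fixed number $d\ge 3$ of objectives, when the error must not exceed $\epsilon$ and the instance is accessible only through an approximate optimization routine of inverse polynomial precision. Diakonikolas and Yannakakis showed that no constant competitive ratio is possible in general. We determine what is possible when all objectives have the same type, and find that the answer depends on the type. Let $k$ be the size of the smallest such set. For maximization, the best guarantee is $\Theta(k^{\lfloor d/2\rfloor})$ points, and it is attained in polynomial time. In particular, three maximization objectives do admit a constant ratio. For $d$-objective Knapsack the same bound is the approximability threshold, unless P=NP. For minimization with $m$-bit values, the best guarantee is
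$$\Theta\big(k^{\lfloor d/2\rfloor}+kL^{d-3}+k^{1/(d-1)}L^{d-2}\big),\qquad L=1+m/\log(m/\epsilon).$$
It is attained with polynomially many calls to the routine. In polynomial time we attain it for $d=3$, and within a logarithmic factor for $d\ge4$. The upper bounds hold for all $\epsilon\le 1$. The lower bounds take $\epsilon$ below an inverse polynomial in $k$, and $m$ above a multiple of $\log(1/\epsilon)$.

## 1 Introduction

A decision maker who faces several objectives can examine only a few solutions. If solutions may be mixed, or if preferences are weighted sums of the objectives, then a suitable summary of the trade-off is an *$\epsilon$-convex Pareto set* ($\epsilon$-CP). This is a set of solutions whose convex combinations come within a factor $1+\epsilon$ of every solution in every objective. The notion is due to Diakonikolas and Yannakakis [DY], and is the convex counterpart of the $\epsilon$-Pareto sets of [PY]. For objectives of the same type, some $\epsilon$-CP can be found efficiently exactly when weighted sums can be optimized approximately, by a routine called Comb$_\delta$. Later work has studied the number of calls needed for two objectives [DDY] and adaptive constructions for more objectives [HRT].

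One would like a set that is not much larger than the smallest one, whose size we denote by $\mathrm{OPT}_\epsilon$. An approximate routine cannot tell a solution from a slightly worse one. An algorithm that must guarantee error $\epsilon$ therefore has to aim, in effect, for error $\epsilon-\delta$. With two objectives this costs a constant factor [DY, Lemma 5.1]. With three or more, Theorem 6.3 of [DY] states that no polynomial generic algorithm has a constant competitive ratio, and the positive results there relax the error to some $\epsilon'>\epsilon$. The picture appears to be the same as for ordinary $\epsilon$-Pareto sets [VY].

For ordinary Pareto sets it does not matter whether an objective is maximized or minimized, since one can take reciprocals. Convex combinations do not survive this transformation. This suggests the following question. *If the error may not be relaxed, how many points are needed in terms of $\mathrm{OPT}_\epsilon$, and does the answer depend on the direction of optimization?* To our knowledge it has not been considered, and no size guarantee in terms of $\mathrm{OPT}_\epsilon$ has been given in this model for $d\ge3$. A different asymmetry is known for obtaining ordinary approximate Pareto sets from weighted sums, where minimization is the easier case [GRSW, BRTV]. Here it turns out to be the harder one.

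The closest earlier work is that of Agarwal, Phillips and Yu [APY] on $\epsilon$-kernels of explicit point sets. They show that if a set has an $\epsilon$-kernel of size $k$, then it has an $\epsilon/2$-kernel of size $O(k^{\lfloor d/2\rfloor}\log^{d-2}(1/\epsilon))$. They use cyclic polytopes for a lower bound of $\Omega(k^{\lfloor d/2\rfloor})$, and remark that a logarithmic factor is needed already for $d=3$. Our lower bound for maximization adapts their example. Our upper bound shows that the logarithmic factors disappear when the error decreases by only $O(\epsilon^2)$, and this is what makes a constant ratio possible. The dependence on the bit length that we find for minimization has no counterpart for kernels, which are invariant under affine maps.

Our results and the plan of the paper are as follows. Section 2 contains the model and the common part of the lower bounds. Section 3 treats maximization. We compute in polynomial time an $\epsilon$-CP of size $O(\mathrm{OPT}_\epsilon^{\lfloor d/2\rfloor})$, and show that this is optimal both for generic algorithms of polynomial precision and, unless P=NP, for Knapsack. Thus the impossibility result of [DY] holds for maximization with four or more objectives, but not with three. Section 4 treats minimization. With $k=\mathrm{OPT}_\epsilon$ and $L=1+m/\log(m/\epsilon)$, the optimal guarantee has the order of
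$$\Phi(k,L)=k^{\lfloor d/2\rfloor}+kL^{d-3}+k^{1/(d-1)}L^{d-2}.$$
For three objectives this is $\Theta(k+L\sqrt k)$. The ratio is therefore about $m/\log(m/\epsilon)$ when one solution suffices, and becomes constant once $k\ge L^2$. For minimization with $d\geq4$, our polynomial-time algorithm loses a factor $O(\log\Phi)$ against this bound. The lower bounds hold in the parameter range specified in Section 2. We do not treat mixed objectives, and we have not tried to optimize the exponents in the running times.

## 2 Preliminaries

The number $d\ge3$ of objectives is fixed, and hidden constants may depend on it. Either all objectives are maximized or all are minimized. We identify a solution with its vector of values. An instance is then a compact set $X\subseteq[2^{-m},2^m]^d$, where $m\ge2$. The error $\epsilon\in(0,1]$ is rational, logarithms are binary, and inequalities between vectors are coordinatewise.

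A point $p$ *$\alpha$-covers* $x$ if $\alpha p\ge x$ (maximization) or $p\le\alpha x$ (minimization). A set $S$ *$\alpha$-approximates* a set $A$ if each point of $A$ is $\alpha$-covered by a convex combination of points of $S$. For a nonzero weight vector $w\ge0$, let $h_A(w)$ be the best value of $w\cdot x$ over $x\in A$. By separation (see [HRT, Proposition 2.9]), $S$ $\alpha$-approximates $A$ if and only if, for all $w$,
$$h_A(w)\le\alpha\, h_S(w)\ \ \text{(maximization)},\qquad h_S(w)\le\alpha\, h_A(w)\ \ \text{(minimization)}.$$
Approximation factors multiply under composition.

An $\epsilon$-CP of $X$ is a subset of $X$ that $(1+\epsilon)$-approximates $X$, and $\mathrm{OPT}_\epsilon(X)$ is the least size of one. In the continuous variant the points may be taken from the convex hull of $X$. By Carathéodory's theorem this changes the optimum by a factor of at most $d+1$, so our asymptotic bounds apply to both variants.

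The routine Comb$_\delta(w)$ returns a solution whose weighted value is within a factor $1+\delta$ of $h_X(w)$. The routine GAP$_\delta(b)$ either returns a solution at least as good as $b$, or reports that no solution is better than $b$ by a factor $1+\delta$ in all coordinates. Returned points are rational and of polynomial length.

A *generic algorithm* is given $m$ and $\epsilon$ and accesses $X$ only through one of these routines. It outputs points that the routine has returned, or convex combinations of them in the continuous variant. Its output must $(1+\epsilon)$-approximate $X$ for every legal behavior of the routine. The algorithm has *polynomial precision* if, for some integer constant $C\geq1$, it only uses tolerances $\delta\ge(\epsilon/m)^C$. This is the natural restriction when the routine is an FPTAS.

We use three known results.

* **(A)** [PY; DY, Theorem 3.1]. With either routine, a $\delta$-CP of $X$ can be computed in time polynomial in $m$ and $1/\delta$, using tolerances whose inverses are also polynomial in $m$ and $1/\delta$.
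* **(B)** [DY, Theorem 6.1]. For an explicit finite set $R$, an $\epsilon$-CP of size $O(N\log 2N)$, where $N=\mathrm{OPT}_\epsilon(R)$, can be computed in polynomial time. For $d=3$ the size is $O(N)$.
* **(C)** The Upper Bound Theorem [McM]. The convex hull of $k$ points in $\mathbf R^n$ has $O(k^{\lfloor n/2\rfloor})$ faces, for fixed $n$.

As in [VY, DY], our algorithms first compute a fine approximation $R$ by (A), and then select a subset of it.

**LEMMA 2.1.** *If $R$ is a $\delta$-CP of $X$, then some $P\subseteq R$ with $|P|\le(d+1)\mathrm{OPT}_\epsilon(X)$ approximates $R$ within the factor $(1+\epsilon)(1+\delta)$.*

PROOF. Each point of a smallest $\epsilon$-CP of $X$ is $(1+\delta)$-covered by a convex combination of at most $d+1$ points of $R$. Collect these points. ∎

Our lower bounds hide a few good solutions behind the tolerance of the routine, following the method of [VY, DY]. For a finite set $P$, let $P^-$ be $P/(1+\delta)$ for maximization and $(1+\delta)P$ for minimization. A pair $(P,Y)$ of finite sets is a *trap* if:

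1. $P$ $(1+\epsilon)$-approximates $Y$.
2. Every $y\in Y$ has a weight vector under which it is better, by a factor greater than $1+\epsilon$, than every other point of $Y\cup P^-$.

**LEMMA 2.2.** *Let $(P,Y)$ be a trap and $X'=Y\cup P^-\cup P$. Then $\mathrm{OPT}_\epsilon(X')\le|P|$, but every generic algorithm whose tolerances are at least $\delta$ can be forced to output at least $|Y|/(d+1)$ points on $X'$.*

PROOF. The set $P$ is an $\epsilon$-CP of $X'$. Let $X=Y\cup P^-$. Every point of $X'$ is $(1+\delta)$-covered by a point of $X$. Hence exact answers for $X$ are legal answers for $X'$, for both routines. With these answers, the output lies in the convex hull of $X$ and $(1+\epsilon)$-approximates $X$. Replacing each output point by at most $d+1$ points of $X$ gives an $\epsilon$-CP of $X$. By condition 2, that set contains $Y$. ∎

Let $\epsilon_k=1/(6d(k+1)^{2d})$. The next lemma is the neighborliness of the cyclic polytope, in coordinates that make the weights nonnegative.

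**LEMMA 2.3.** *Let $1\le s\le \min(k,d/2)$ and $\epsilon\le\epsilon_k$. For either type of objectives there are points $g(1),\dots,g(k)\in\{1,\dots,3k^{2s}\}^{2s}$ with the following property. For an $s$-element set $S\subseteq\{1,\dots,k\}$, let $b_S$ be the centroid of the points $g(t)$, $t\in S$. There is a vector $u_S\ge0$ with $u_S\cdot b_S=1$ such that, for all $t$ and all $S'\ne S$,*

* *(maximization) $u_S\cdot g(t)\le1$ and $u_S\cdot b_{S'}\le1-4\epsilon$;*
* *(minimization) $u_S\cdot g(t)\ge1$ and $u_S\cdot b_{S'}\ge1+4\epsilon$.*

PROOF. Put $g_j(t)=2k^{2s}\pm(-t)^j$ for $j=1,\dots,2s$, with the plus sign for minimization and the minus sign for maximization. Write
$$f_S(t)=\prod_{i\in S}(i-t)^2=\sum_{j=0}^{2s}a_j(-t)^j .$$
All $a_j$ are positive, and their sum is at most $(k+1)^{2s}$. With $a=(a_1,\dots,a_{2s})$ we have $a\cdot g(t)=H\pm f_S(t)$, where $H$ does not depend on $t$. Evaluating at $t\in S$ gives $0<H\le3(k+1)^{4s}$.

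Set $u_S=a/H$. The polynomial $f_S$ vanishes on $S$ and is at least 1 at all other integers. Its average on $S'$ is therefore at least $1/s$, and $1/(sH)\ge4\epsilon$. ∎

Given the constant $C$, we call $(k,\epsilon,m)$ *admissible* if $\epsilon\le\epsilon_k$, $1/\epsilon$ is an integer, and $m\ge C'\log(m/\epsilon)$. Here $C'$ is a sufficiently large constant depending on $d$ and $C$. In the lower bounds we set $\delta=(\epsilon/m)^C$, so $\delta\le\epsilon$, and hidden constants may depend on $C$. All coordinates will be rationals whose numerators and denominators have at most $m$ bits.

## 3 Maximization Objectives

We first give the lower bounds, and then an algorithm that matches them.

### 3.1 Lower Bounds.

**THEOREM 3.1.** *For $d$ maximization objectives and all admissible $(k,\epsilon,m)$, every generic algorithm of polynomial precision can be forced to output $\Omega(k^{\lfloor d/2\rfloor})$ points on an instance with $\mathrm{OPT}_\epsilon\le k$.*

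PROOF. Let $s=\lfloor d/2\rfloor$. We may assume $k\ge s$. Let $P=\{g(t)\}$ and $Y=\{(1+\epsilon)b_S\}$. If $d$ is odd, append a coordinate equal to 1 and give it weight zero. Under $u_S$, the point $(1+\epsilon)b_S$ has value $1+\epsilon$. Every other point of $Y\cup P^-$ has value less than 1. So $(P,Y)$ is a trap with $|Y|=\binom ks$, and its coordinates have $O(\log(1/\delta))\le m$ bits. Apply Lemma 2.2. ∎

The bound is not an artifact of the oracle model. In $d$-objective Knapsack, every item has a size and a positive vector of $d$ profits. The solutions are the nonempty sets of items whose total size is within the capacity.

**THEOREM 3.2.** *Let $d\ge4$ and $s=\lfloor d/2\rfloor$. Fix $k$ with $\binom ks>k$, and let $\epsilon=\epsilon_k$. For $d$-objective Knapsack, it is NP-hard to distinguish $\mathrm{OPT}_\epsilon\le k$ from $\mathrm{OPT}_\epsilon\ge\binom ks$.*

PROOF. Take $P$ and $Y$ from the previous proof. All their coordinates are at least 1. Given a Subset Sum instance with positive integers $a_1,\dots,a_n$ and target $B$, use capacity $3B$ and the following items, where $\mathbf 1$ is the all-ones vector:

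* for each $y\in Y$, an item of size $3B$ and profit $y$;
* for each $p\in P$, an item of size $2B$ and profit $p-\frac14\mathbf 1$;
* for each $i$, an item of size $a_i$ and profit $\frac{a_i}{4B}\mathbf 1$.

The value of a solution is a point of $Y$, or is at most $\frac34\mathbf 1$, or equals $p-\frac{B-b}{4B}\mathbf 1$ for some $p\in P$ and some subset sum $b\le B$.

If $B$ is a subset sum, then $P$ consists of solution values and is an $\epsilon$-CP. Otherwise, every value outside $Y$ is strictly below some $p\in P$ in all coordinates. Under $u_S$, all values other than $(1+\epsilon)b_S$ are then less than 1. Hence every $\epsilon$-CP contains $Y$. ∎

### 3.2 Upper Bound.

**THEOREM 3.3.** *For $d$ maximization objectives there is a generic algorithm of polynomial precision, using either Comb$_\delta$ or GAP$_\delta$, that computes an $\epsilon$-CP of size $O(\mathrm{OPT}_\epsilon^{\lfloor d/2\rfloor})$ in time polynomial in $m$ and $1/\epsilon$. For $d=3$ it has a constant competitive ratio.*

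Comb for Knapsack is an ordinary Knapsack problem, which has an FPTAS [IK]. So Theorems 3.2 and 3.3 determine the approximability of the smallest $\epsilon$-CP for that problem up to a constant factor, unless P=NP.

The proof has two parts. We cover the weight vectors by few simplicial cones, each served by one solution with an error slightly above $\epsilon$. We then show that a constant number of further solutions per cone bring the error slightly below $\epsilon$. We begin with the second part.

**LEMMA 3.1.** *Let $R$ be a finite set of positive points and $p\in R$. Let $\sigma$ be the cone generated by nonzero vectors $w^1,\dots,w^d\ge0$, and suppose that $h_R(w)\le\beta\, w\cdot p$ on $\sigma$. One can compute in polynomial time a set $Q\subseteq R$ of at most $2^d$ points such that, for all $0<\theta<1/d$ and $w\in\sigma$,*
$$h_R(w)\le\max\Big\{\beta(1-\theta^2),\ \frac1{1-d\theta}\Big\}\,h_Q(w).$$

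PROOF. Scale the generators so that $w^i\cdot p=1$. For $x\in R$, the slack $\varphi_i(x)=1-w^i\cdot x/\beta$ lies in $[0,1]$. For each nonempty $I\subseteq\{1,\dots,d\}$, let $q_I\in R$ minimize $\sum_{i\in I}\varphi_i$. Let $Q$ consist of $p$ and the points $q_I$.

Consider $w=\sum_i\lambda_iw^i$ with $\lambda\ge0$ and $\sum_i\lambda_i=1$. Then $w\cdot p=1$, and $w\cdot x=\beta(1-\sum_i\lambda_i\varphi_i(x))$ for every $x$. Let $x\in R$ be optimal for $w$. If $\sum_i\lambda_i\varphi_i(x)\ge\theta^2$, then $p$ gives the first bound.

Otherwise let $I=\{i:\lambda_i\ge\theta\}$, which is nonempty. Then $\sum_{i\in I}\varphi_i(q_I)\le\sum_{i\in I}\varphi_i(x)<\theta$. Since slacks are at most 1,
$$\sum_i\lambda_i\varphi_i(q_I)\le\theta+\sum_{i\notin I}\lambda_i\le d\theta .$$
Hence $w\cdot q_I\ge\beta(1-d\theta)\ge(1-d\theta)h_R(w)$. ∎

The bound $\varphi_i\le1$ is the step that fails for minimization. There, a solution can be exponentially bad in a direction that has only a small weight.

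If we knew a good set of $k$ points, we could obtain the cones by triangulating its normal fan. Finding such a set by (B) would lose a logarithmic factor for $d\geq4$. We avoid the loss by rounding a fractional solution directly into cones, in the spirit of the use of shallow decompositions for geometric covering (see [CV]).

We need the Shallow Cutting Lemma of Matoušek [Mat]. Given $n$ nonvertical hyperplanes in general position in $\mathbf R^d$, the *level* of a point is the number of hyperplanes strictly above it. The lemma says that, if $1\le r\le n$ and $\ell r/n=O(1)$, then one can compute in deterministic polynomial time $O(r^{\lfloor d/2\rfloor})$ closed, possibly unbounded $d$-simplices that cover all points of level at most $\ell$, such that the interior of each is met by at most $n/r$ hyperplanes.

**LEMMA 3.2.** *Let a finite set $R$ of positive rational points and rationals $\beta>\alpha\ge1$ be given. Suppose that some $k$ points of $R$ $\alpha$-approximate $R$. One can compute in polynomial time $O(k^{\lfloor d/2\rfloor})$ pairs $(\sigma,p)$ such that each $\sigma$ is generated by $d$ nonzero nonnegative vectors, the cones $\sigma$ cover $\mathbf R^d_+$, $p\in R$, and $h_R(w)\le\beta\,w\cdot p$ on $\sigma$.*

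PROOF. Let $W=\{w\ge0:\sum_jw_j=1\}$ and $G(w)=\{p\in R:\alpha\,w\cdot p\ge h_R(w)\}$. The set $G(w)$ depends only on the signs of the numbers $w\cdot(\alpha p-x)$ for $p,x\in R$. So there are polynomially many such sets, and they can be listed. Solve the linear program
$$\min\sum_{p\in R}\mu_p\quad\text{subject to}\quad\mu\ge0,\qquad\sum_{p\in G(w)}\mu_p\ge1\ \text{ for all }w\in W.$$
Its value $\kappa$ satisfies $1\le\kappa\le k$.

Let $t=4(d+|R|)$, and make $\lceil t\mu_p\rceil$ copies of each $p$. The total number $n$ of copies satisfies $t\le n\le2t\kappa$. Replace each copy of $p$ by a vector $\tilde p$ with $\alpha p\le\tilde p\le\beta p$. View the graph of $w\mapsto w\cdot\tilde p$ as a hyperplane in $\mathrm{aff}(W)\times\mathbf R\cong\mathbf R^d$. Choosing the vectors one at a time from a fine enough polynomial-size grid puts these hyperplanes in general position. For each $w\in W$, at least $t$ of them pass through or above the point $(w,h_R(w))$.

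Apply the Shallow Cutting Lemma with $\ell=t/2$ and $r=\lceil4n/t\rceil=O(k)$. The interior of each simplex is met by at most $t/4$ hyperplanes. For a simplex $\Delta$, let $W_\Delta$ be the set of $w\in W$ such that $(w,z)\in\Delta$ for some $z$. This is a polytope with $O(1)$ vertices. Call $\Delta$ *good* if some $p\in R$ satisfies $h_R(w)\le\beta\,w\cdot p$ on all of $W_\Delta$. Since $h_R$ is convex, it suffices to test the vertices.

We claim that the sets $W_\Delta$ of the good simplices cover $W$. Fix $w\in W$, and let $z$ be the $(t/2)$-th largest of the values $w\cdot\tilde p$. The point $(w,z)$ has level less than $t/2$, so it lies in some $\Delta$. At most $d$ hyperplanes pass through it. Therefore:

* More than $t/4$ hyperplanes are strictly above $(w,z)$. One of them, say that of $\tilde p$, misses the interior of $\Delta$, and so lies weakly above all of $\Delta$.
* Fewer than $t/2+d<3t/4$ hyperplanes are weakly above $(w,z)$.

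Let $(w',z')\in\Delta$ with $w'\in W$. If $z'<h_R(w')$, then at least $t$ hyperplanes are strictly above $(w',z')$. At least $3t/4$ of them miss the interior of $\Delta$, and are thus weakly above $(w,z)$, a contradiction. Hence
$$h_R(w')\le z'\le w'\cdot\tilde p\le\beta\,w'\cdot p,$$
and $\Delta$ is good. This proves the claim.

Finally, triangulate $W_\Delta$ for each good $\Delta$ into $O(1)$ simplices, and take the cones over them. Generators are repeated if a simplex has lower dimension. ∎

PROOF OF THEOREM 3.3. Let $\theta=\epsilon/(4d)$ and $\delta=\theta^2/3$. The algorithm is as follows.

1. Compute a $\delta$-CP $R$ of $X$ by (A).
2. Apply Lemma 3.2 with $\alpha=(1+\epsilon)(1+\delta)$ and $\beta=\alpha(1+\delta)$.
3. Apply Lemma 3.1 to each cone, and output the union of the resulting sets.

By Lemma 2.1 there are $O(\mathrm{OPT}_\epsilon^{\lfloor d/2\rfloor})$ cones. The output approximates $X$ within the factor
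$$\max\Big\{(1+\epsilon)(1+\delta)^3(1-3\delta),\ \frac{1+\delta}{1-\epsilon/4}\Big\}.$$
The first term is at most $1+\epsilon$, because $(1+\delta)^3(1-3\delta)\le1$. The second is at most $(1+\epsilon/3)^2\le1+\epsilon$. ∎

## 4 Minimization Objectives

Recall that $L=1+m/\log(m/\epsilon)$ and
$$\Phi(k,L)=k^{\lfloor d/2\rfloor}+kL^{d-3}+k^{1/(d-1)}L^{d-2}.$$
Up to a constant, $L$ is the number of magnitudes that an objective can take when consecutive magnitudes differ by a factor $1/\delta$. Section 4.1 gives the lower bound. Section 4.2 constructs a set of matching size, and Section 4.3 counts its points.

### 4.1 Lower Bound.

**THEOREM 4.1.** *For $d$ minimization objectives and all admissible $(k,\epsilon,m)$, every generic algorithm of polynomial precision can be forced to output $\Omega(\Phi(k,L))$ points on an instance with $\mathrm{OPT}_\epsilon\le k$.*

PROOF. By Lemma 2.2, it suffices to give a trap with $|P|\le k$ for each term of $\Phi$. In each trap, the weight vector of $y\in Y$ will satisfy $(1+\epsilon)\,w\cdot y\le1+\delta/2$, and will give cost at least $1+\delta$ to every other point of $Y\cup P^-$. We use that $(1+4\epsilon)/(1+\epsilon)$ and $2/(1+\epsilon)$ are both at least $1+\delta$.

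*First term.* Let $s=\lfloor d/2\rfloor\le k$. Take $P=\{g(t)\}$ and $Y=\{b_S/(1+\epsilon)\}$ with the weights $u_S$, padded as in Theorem 3.1.

For the other two terms, let $\rho=8d/\delta$ and $M=\max\{1,\lfloor\gamma m/\log\rho\rfloor\}$, where $\gamma>0$ is a small constant. Then $M=\Omega(L)$, and all coordinates below have $O(M\log\rho)\le m$ bits.

For $c\in\mathbf Z^r$, write $\rho^c=(\rho^{c_1},\dots,\rho^{c_r})$. The weight vector $\omega(c)=\frac{\delta}{4d}\rho^{-c}$ acts as a budget. It charges at most $\delta/4$ to $\rho^c$, and at least 2 to $\rho^{c'}$ unless $c'\le c$. Let $A_\ell$ be a largest set of vectors in $\{0,\dots,\ell-1\}^r$ that have the same coordinate sum. It is an antichain of size at least $\ell^{r-1}/r$.

*Second term.* Use Lemma 2.3 with $s=1$, and let $r=d-2$. Put
$$P=\{(g(t),\mathbf 1)\},\qquad Y=\{(g(t)/(1+\epsilon),\ \rho^c):1\le t\le k,\ c\in A_M\}.$$
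Give the point indexed by $(t,c)$ the weights $(u_{\{t\}},\omega(c))$. Its cost is at most $1/(1+\epsilon)+\delta/4$. A point of $Y$ with a different $c$ costs at least 2, and one with a different $t$ costs at least $(1+4\epsilon)/(1+\epsilon)$. A point of $P^-$ costs at least $1+\delta$. Here $|Y|=\Omega(kL^{d-3})$.

*Third term.* Let $r=d-1$ and $t=\lfloor k^{1/r}\rfloor$. If $t>M$, the third term is $O(k)$ and there is nothing to prove. Otherwise let $\ell=\lfloor M/t\rfloor$. For $i\in\{0,\dots,t-1\}^r$ with coordinate sum $|i|$, and for $c\in A_\ell$, put
$$p_i=(2^{-|i|},\ \rho^{\ell i}),\qquad y_{i,c}=(2^{-|i|}/(1+\epsilon),\ \rho^{\ell i+c}).$$
Let $P=\{p_i\}$ and $Y=\{y_{i,c}\}$. The point $p_i$ $(1+\epsilon)$-covers $y_{i,c}$.

Give $y_{i,c}$ the weights $(2^{|i|},\omega(\ell i+c))$, under which it costs at most $1/(1+\epsilon)+\delta/4$. Consider another point of $Y\cup P^-$, with first index $i'$.

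* If $i'\not\le i$, it violates the budget and costs at least 2.
* If $i'\le i$ and $i'\ne i$, its first coordinate costs at least $2/(1+\epsilon)$.
* If $i'=i$, it is either $(1+\delta)p_i$, which costs at least $1+\delta$, or a point $y_{i,c'}$ with $c'\not\le c$, which costs at least 2.

Finally, $|Y|\ge t^r\ell^{r-1}/r=\Omega(k^{1/(d-1)}L^{d-2})$. ∎

### 4.2 Upper Bound.

**THEOREM 4.2.** *For $d$ minimization objectives, let $\Phi=\Phi(\mathrm{OPT}_\epsilon,L)$. Using either Comb$_\delta$ or GAP$_\delta$ with polynomial precision:*

*a. An $\epsilon$-CP of size $O(\Phi)$ can be computed with a number of calls polynomial in $m$ and $1/\epsilon$.*

*b. In time polynomial in $m$ and $1/\epsilon$, one can compute an $\epsilon$-CP of size $O(\Phi)$ if $d=3$, and of size $O(\Phi\log\Phi)$ if $d\ge4$.*

The theorem rests on the following lemma, which bounds the cost of a slight decrease in the error. It plays the role that Lemma 5.1 of [DY] plays for two objectives.

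**LEMMA 4.1.** *Let $\rho\ge4d$ and $\xi=\rho^{-11^{d+1}}$. Let $R\subseteq[2^{-m},2^m]^d$ be finite, and let $P\subseteq R$ be a set of $k$ points that $\alpha$-approximates $R$. Then there is a set $Q\subseteq R$ of size $O(\Phi(k,1+m/\log\rho))$ such that $P\cup Q$ approximates $R$ within the factor*
$$\max\{\alpha(1-\xi/2),\ 1+4/\rho\}.$$

PROOF OF THEOREM 4.2. Let $\rho=\lceil12dm/\epsilon\rceil$ and $\delta=\xi/4$. Then $1/\delta$ is polynomial in $m/\epsilon$, and $1+m/\log\rho\le L$. Compute a $\delta$-CP $R$ by (A), and define $\epsilon'$ by $1+\epsilon'=(1+\epsilon)/(1+\delta)$. Every $\epsilon'$-CP of $R$ is an $\epsilon$-CP of $X$.

Apply Lemma 4.1 to the set $P$ of Lemma 2.1, with $\alpha=(1+\epsilon)(1+\delta)$. We have $(1+\delta)^2(1-2\delta)\le1$ and $(1+\delta)(1+4/\rho)\le(1+\epsilon/3)^2\le1+\epsilon$. Hence $\mathrm{OPT}_{\epsilon'}(R)=O(\Phi)$. For part (a), find a smallest $\epsilon'$-CP of $R$ by exhaustive search, which needs no further calls. For part (b), use (B). ∎

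It remains to prove Lemma 4.1. The set $P$ is in danger only for those weights under which some solution nearly touches the hull of $P/\alpha$. For such a weight we split the coordinates into significant and negligible ones. In the significant coordinates, the solution is close to a face of a projected hull. In the negligible ones, it only has to respect a budget. We keep one solution for each face and each minimal budget.

*The construction.* For each $p\in P$, choose a point $v$ with
$$\frac{p}{\alpha(1+\xi/3)}\le v\le\frac p\alpha,$$
and let $V$ be the set of these $k$ points. Write $x_J$ for the projection of $x$ on a set $J$ of coordinates. We choose $V$ generically, so that for every nonempty $J$, any set of at most $|J|+1$ points of $V$ has affinely independent projections on $J$. Every $x\in R$ is at least some convex combination of $V$. Thus $h_V\le h_R$, and also $h_P\le\alpha(1+\xi/3)h_V$.

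Let $\Lambda$ be the set of integers of absolute value at most $m/\log\rho+11^{d+1}$. Fix a nonempty $J$, with complement $\bar J$. A *budget* is a vector $c\in\Lambda^{\bar J}$. If $\bar J$ is empty, there is a single, empty budget. Let $V_c$ and $R_c$ be the sets of points $x$ of $V$ and of $R$, respectively, that satisfy $x_j\le\rho^{c_j}$ for all $j\in\bar J$.

Let $\mathcal F(J,c)$ be the family of nonempty sets of the form $\arg\min_{v\in V_c}u\cdot v_J$, where $u\in\mathbf R^J$ is nonzero. We call these sets *faces*. By genericity, a face has at most $|J|$ points, and their projections are affinely independent. So every nonempty subset of a face is again a face, as one sees by perturbing $u$.

Call $c$ *active* for $(J,F)$ if $F\in\mathcal F(J,c)$ and there is a point $q\in R_c$ with
$$q_J\le(1+1/\rho)\,y_J\quad\text{for some }y\in\mathrm{conv}\,F. \tag{1}$$
For each pair $(J,F)$ and each coordinatewise minimal active budget $c$, put one such point $q$ into $Q$.

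*The approximation factor.* Fix $w$, scaled so that $h_V(w)=1$, and let $x\in R$ be optimal for $w$. If $w\cdot x\ge1+\xi$, then
$$h_P(w)\le\alpha\,\frac{1+\xi/3}{1+\xi}\,h_R(w)\le\alpha(1-\xi/2)\,h_R(w).$$
So assume $1\le w\cdot x<1+\xi$. We find a point $q\in Q$ with $w\cdot q\le1+4/\rho$.

Let $\eta_i=\rho^{-11^i}$. One of the $d+1$ intervals $[\eta_{i+1},\eta_i)$, $0\le i\le d$, contains none of the $d$ numbers $w_jx_j$. For this $i$, put
$$\eta=\eta_i,\qquad e=d\eta^5,\qquad J=\{j:w_jx_j\ge\eta\}.$$
Then $\eta\le1/\rho\le1/(4d)$ and $\xi\le e\le1/\rho$. The set $J$ is nonempty, since $w\cdot x\geq1$.

For $j\in\bar J$ we have $w_jx_j<\eta^{11}$. Let $c_j$ be the least integer with $\rho^{c_j}\ge x_j/\eta^5$. Then $c$ is a budget, $x\in R_c$, and $w_j\rho^{c_j}\le\rho\eta^6\le\eta^5$. So a point within the budget pays at most $e$ on the coordinates in $\bar J$. In particular,
$$w_J\cdot v_J\ge1-e\quad\text{for all }v\in V_c. \tag{2}$$

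Take a convex combination of $V$ that is at most $x$. For each $j\in\bar J$, the points with $v_j>\rho^{c_j}$ have total coefficient at most $x_j/\rho^{c_j}\le\eta^5$. Discarding them shows that $x_J/(1-e)$ is at least some point of the projected hull of $V_c$. Move that point in the direction $-\mathbf 1$ until it reaches the boundary of this hull in $\mathbf R^J$. We obtain a face $F'\in\mathcal F(J,c)$ and convex coefficients $\lambda_v$ with
$$x_J\ge(1-e)\sum_{v\in F'}\lambda_vv_J. \tag{3}$$

Let $F=\{v\in F':\lambda_v\ge\eta^3\}$. This set is nonempty, so $F\in\mathcal F(J,c)$. Its coefficients sum to at least $1-d\eta^3$. We show that the points of $F$ are nearly optimal for $w$, and that $c$ is active for $(J,F)$.

By (3), $\sum_{v\in F'}\lambda_v\,w_J\cdot v_J\le(1+e)/(1-e)\le1+3e$. Together with (2), this gives $\lambda_v(w_J\cdot v_J-(1-e))\le4e$ for each $v\in F'$. Hence
$$w_J\cdot v_J\le1+4e/\eta^3=1+4d\eta^2\le1+1/\rho\quad\text{for all }v\in F. \tag{4}$$

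Next, let $z=x_J-(1-e)\sum_{v\in F}\lambda_vv_J$. It is nonnegative by (3). By (2),
$$w_J\cdot z\le1+e-(1-e)^2(1-d\eta^3)\le3e+d\eta^3\le2d\eta^3 .$$
For $j\in J$ we have $w_jx_j\ge\eta$, and therefore $z_j\le2d\eta^2x_j\le x_j/(2\rho)$. Let $y\in\mathrm{conv}\,F$ have coefficients proportional to the $\lambda_v$. Then $(1-1/(2\rho))x_J\le x_J-z\le y_J$. So $x$ satisfies (1), and $c$ is active.

Choose a minimal active budget $c'\le c$ for $(J,F)$, and let $q\in Q$ be its point. It lies in $R_{c'}\subseteq R_c$. By (1) and (4),
$$w\cdot q\le(1+1/\rho)^2+e\le1+4/\rho .$$
Since $h_R(w)\ge1$, this proves the approximation factor in Lemma 4.1.

### 4.3 Counting the Points.

In this section we write $L$ for $1+m/\log\rho$, so that $|\Lambda|=O(L)$. Fix $J$, and let $n=|J|$ and $r=d-n$. An *$s$-slice* is a set of budgets obtained by fixing all but $s$ of the $r$ coordinates.

The first lemma says that each free budget coordinate costs no more than one extra dimension. Its proof uses the exponential lifting that is familiar from the study of monomial ideals [BPS].

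**LEMMA 4.2.** *For every $s$-slice $\Sigma$, $0\le s\le r$, the number of distinct faces in $\bigcup_{c\in\Sigma}\mathcal F(J,c)$ is $O(k^{\lfloor(n+s)/2\rfloor})$.*

PROOF. Let $K$ be the set of free coordinates, and let $V'$ consist of the points of $V$ that meet the fixed budgets. For a large number $T$, map $v\in V'$ to
$$\hat v=\big(v_J,\ (T^{\lceil\log_\rho v_j\rceil})_{j\in K}\big)\in\mathbf R^{n+s}.$$
Let $F\in\mathcal F(J,c)$, $c\in\Sigma$, be defined by the vector $u$. Consider the linear function
$$u\cdot v_J+\sum_{j\in K}T^{-c_j-1/2}\,\hat v_j .$$
As $T\to\infty$, the sum over $K$ tends to 0 on $V_c$ and to infinity on $V'\setminus V_c$. The projections of the points of $F$ are affinely independent, so a change of $o(1)$ in $u$ makes the function constant on $F$. For large $T$, its minimizers in $V'$ are then exactly the points of $F$.

There are finitely many pairs $(F,c)$, so one $T$ works for all of them. Distinct sets $F$ thus give distinct faces of the convex hull of the points $\hat v$. Apply (C). ∎

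The second lemma says that a face can have many minimal budgets only if it is a face for many more budgets.

**LEMMA 4.3.** *Let $1\le s\le d$, and let $D\subseteq\mathbf Z_{\ge0}^s$ be finite, nonempty and closed downward. Every antichain in $D$ has $O(|D|^{1-1/s})$ elements.*

PROOF. Let $t=|D|^{1/s}$. An antichain meets each axis-parallel line at most once. So at most $\lceil t\rceil^{s-1}$ of its points have all coordinates less than $t$. The points whose $j$-th coordinate is at least $t$ lie on distinct lines parallel to axis $j$, and each such line contains more than $t$ points of $D$. There are at most $|D|/t=t^{s-1}$ of them for each $j$. ∎

Fix an $s$-slice $\Sigma$ with $s\ge1$. Let $N_s$ bound the number of faces that occur in an $s$-slice, and let $N_0$ bound the number for a single budget. For a face $F$ that occurs in $\Sigma$, put
$$D_F=\{c\in\Sigma:F\in\mathcal F(J,c)\}.$$
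There is a least budget $c^0\in\Sigma$ with $F\subseteq V_{c^0}$. Removing points outside a face preserves the face. So $c\in D_F$ and $c^0\le c'\le c$ imply $c'\in D_F$. Hence $D_F$ is a translate of a downward closed set.

The minimal active budgets of $(J,F)$ that lie in $\Sigma$ form an antichain in $D_F$. Also, $\sum_F|D_F|\le N_0|\Lambda|^s$. By Lemma 4.3 and Hölder's inequality, the slice contributes to $Q$ at most
$$O\Big(\sum_F|D_F|^{1-1/s}\Big)=O\big(N_s^{1/s}\,(N_0L^s)^{1-1/s}\big)$$
points. The budgets can be partitioned into $O(L^{r-s})$ slices. So, for any $1\le s\le r$ of our choice, the set $J$ contributes
$$O\big(N_s^{1/s}\,N_0^{1-1/s}\,L^{r-1}\big) \tag{5}$$
points. There are four cases.

* **$n=d$.** There is one budget, and $O(k^{\lfloor d/2\rfloor})$ faces.
* **$n=d-1$.** Take $s=1$. By Lemma 4.2, (5) is $O(k^{\lfloor d/2\rfloor})$.
* **$2\le n\le d-2$.** Take $s=1$ if $n$ is even and $s=2$ if $n$ is odd. In both cases Lemma 4.2 turns (5) into $O(k^{n/2}L^{d-n-1})$. As $n$ runs from 2 to $d-1$, the numbers $k^{n/2}L^{d-n-1}$ form a geometric progression. Each is therefore at most $\max\{kL^{d-3},\,k^{(d-1)/2}\}\le\Phi(k,L)$.
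* **$n=1$.** Faces are single points, so we may take $N_0=1$ and $N_s=k$. With $s=d-1$, (5) is $O(k^{1/(d-1)}L^{d-2})$.

Summing over the $2^d-1$ sets $J$ gives $|Q|=O(\Phi(k,L))$. This completes the proof of Lemma 4.1, and with it that of Theorem 4.2. ∎
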